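\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Hn}{\mathcal{H}_0}
\newcommand{\Hs}{\mathcal{H}_{\rm sp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Var}{\operatorname{Var}}

\title{Power of sequential testing by betting\\ against a spiral mean of unknown period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast a rotating mean can shrink and still be detected by an anytime valid test,
when its frequency is unknown and the noise is an arbitrary bounded martingale difference.
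For observations in the unit disc with conditional mean $m\,t^{-1/2}e^{i\omega t}$, we show
that a test of power one exists if and only if $m\ge1$. The expected rejection time can be
made finite if $m>2$ and cannot if $m<2$. For $1<m\le2$, the best possible tail of the
rejection time is $n^{-(m-1)^2+o(1)}$, and one betting strategy attains it without knowing
$m$. We also give an exact criterion inside the critical window and treat arbitrary Borel
sets of frequencies. Mixing the Hoeffding or Capital supermartingales uniformly over the
frequency fails as soon as $m<\sqrt2$. The strategy that closes this gap uses the shape of
the noise at time $t$ to bet at time $2t$.
\end{abstract}

\section{Introduction}

A sequential test of a null hypothesis $\Hn$ is a stopping rule $\tau$, computed from the
observations, at which $\Hn$ is rejected. It has \emph{level} $\alpha\in(0,1)$ if
$\PP(\tau<\infty)\le\alpha$ for every law in $\Hn$. It has \emph{power one} against an
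alternative if $\PP(\tau<\infty)=1$ for every law in that alternative. Testing by betting
\cite{Shafer} produces such rules from a \emph{test supermartingale}, a nonnegative process
$(W_n)$ with $W_0=1$ that is a supermartingale under $\Hn$. By Ville's inequality,
\begin{equation}\label{eq:tau}
\tau_\alpha:=\inf\{n:\ W_n\ge1/\alpha\}
\end{equation}
has level $\alpha$.

Durand and Wintenberger \cite{DW} compare several such tests of the hypothesis that bounded
vectors have conditional mean zero. Their guarantees hold when the average $\mu_n$ of the
first $n$ conditional means does not vanish too fast. Their second experiment uses a different
kind of alternative, a \emph{spiral mean} proportional to
$t^{-a}(\cos(2\pi t/M),\sin(2\pi t/M))$. Here $n\mu_n$ is bounded, so none of their guarantees
applies. No bound on the regret against constant bets can help, because constant bets earn a
bounded wealth on the noiseless spiral. This suggests the following question.
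\begin{quote}
\emph{If the period is unknown and the noise is only known to be bounded, how fast can the
spiral shrink before it becomes undetectable?}
\end{quote}

\subsection{Related works}

Betting tests for bounded means are developed in \cite{WSR,SR}, and the method of mixtures is
surveyed in \cite{Robbins}. Recent work characterizes the existence of power-one tests
\cite{Ramdas} and the expected rejection time of mixtures \cite{Orabona} for i.i.d.\ data,
where the signal does not vanish. Forr\'e \cite{Forre} bounds type-II errors of test
supermartingales through lower-tail conditions.

If the frequency is known, one can undo the rotation. A spiral of amplitude $m_t$ is then
detectable exactly under Kakutani's condition $\sum m_t^2=\infty$ \cite{Kakutani}. Lev, Peled
and Peres \cite{LPP} study almost sure detection of general families of signals in Gaussian
white noise. Karabash and Prestin \cite[Section~5.1]{KP} note that hidden frequencies can be
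recovered when the amplitude decays like $t^{-a}$ with $a<1/2$.

The closest results come from multiplicative chaos. For one fixed, independent and rotation
invariant noise, the likelihood ratio averaged over the frequency is the total mass of a chaos
in the sense of Kahane \cite{Kahane}. Shamov \cite{Shamov} makes the link with absolute
continuity explicit in the Gaussian case. Non-Gaussian Fourier series with independent
coefficients are treated in \cite{Junnila,FM,KK,Guo}, and Lacoin \cite{Lacoin} gives an
integral test for the renormalized critical Gaussian chaos. The value $m=1$ below is the
critical point of this theory, and our impossibility results use its truncated second moment
method (see \cite{Berestycki}).

These works take the noise to be independent. In the setting of \cite{DW}, its law may depend
on the past and on the hidden frequency. The averaged likelihood ratio is then not a valid
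test in general, and we show that its usual valid substitutes miss the threshold.

\subsection{Deriving the thresholds}

Our main finding is that arbitrary noise costs nothing for power one, even inside the critical
window (Theorem~\ref{thm:power}). It also leaves the threshold for a finite expected rejection
time where isotropic noise puts it (Theorem~\ref{thm:tail}). This is unexpected, because noise
aligned with the spiral has twice the variance of isotropic noise in the direction of the
signal.

The reason is that aligned noise leaks the frequency. If $X_t=\pm e^{i\omega t}$, then $X_t^2$
is the direction of the mean at time $2t$. Squaring to remove a sign is classical in carrier
recovery \cite{VV}. We turn it into a deterministic lower bound on the wealth of a betting
strategy (Theorem~\ref{thm:path}), which shows that the leak always pays for the extra
variance. Section~\ref{sec:main} contains the main results and Section~\ref{sec:ext} two
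extensions. All proofs are in the appendix.

\section{Spiral mean hypothesis testing}\label{sec:main}

We identify $\mathbb R^2$ with $\mathbb C$ and write $\ip xy=\operatorname{Re}(x\bar y)$. Let
$\T=\mathbb R/2\pi\mathbb Z$, with distance $|\omega-\omega'|\in[0,\pi]$, and let
$e_t(\omega)=e^{it\omega}$. We observe a process $(X_t)_{t\ge1}$ with $|X_t|\le1$, adapted to
a filtration $(\mathcal F_t)$, and we write $\E_{t-1}$ for the expectation given
$\mathcal F_{t-1}$. The hypotheses are
\[
\Hn:\ \E_{t-1}[X_t]=0\ \text{ for all }t,\qquad\qquad
\Hs(\omega):\ \E_{t-1}[X_t]=m_t\,e_t(\omega)\ \text{ for all }t,
\]
and $\Hs:=\bigcup_{\omega\in\T}\Hs(\omega)$. Nothing else is assumed on the law of $(X_t)$.
The amplitudes satisfy the following assumption throughout.

\begin{assumption}\label{ass}
We have $1>m_1\ge m_2\ge\dots>0$, and $\sqrt t\,m_t$ converges to some $m\in[0,\infty]$.
\end{assumption}

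Set $A_n:=\sum_{t\le n}m_t^2$, so that $A_n/\log n\to m^2$. With $B$ a standard Brownian
motion, the criterion for detectability will be
\begin{equation}\label{eq:C}
\PP\big(B(2A_n)+A_n\ge\log n\ \text{ for infinitely many }n\big)=1. \tag{C}
\end{equation}
This condition involves only the sequence $(m_t)$. It holds if $m>1$ and fails if $m<1$. We
make it explicit for $m=1$ in Section~\ref{sec:explicit}.

\subsection{Definition of the test supermartingales}

As in \cite{DW}, a \emph{Capital test martingale} is a process
$W_n=\prod_{t\le n}(1+\ip{\gamma_t}{X_t})$, where the bet $\gamma_t$ is a function of
$X_1,\dots,X_{t-1}$ and $|\gamma_t|\le1/2$. A mixture of Capital test martingales is again
one: its bet is the wealth-weighted average of their bets.

\subsubsection{Uniform mixtures}

The obvious approach is to bet along each candidate spiral with stakes $s_t\in[0,1/2]$, and to
average over the frequency. This gives the Hoeffding and Capital mixtures
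\begin{equation}\label{eq:mix}
\overline W^{\rm H}_n=\int_\T\prod_{t\le n}e^{s_t\ip{e_t(\omega)}{X_t}-s_t^2/2}\,\frac{d\omega}{2\pi},
\qquad
\overline W^{\rm C}_n=\int_\T\prod_{t\le n}\big(1+s_t\ip{e_t(\omega)}{X_t}\big)\frac{d\omega}{2\pi}.
\end{equation}

\subsubsection{The doubling strategy}

Our strategy is Algorithm~\ref{alg}. It takes a closed arc $I\subset\T$ of length $\pi/2$, a
probability measure $\nu$ on $I$, and a nonincreasing sequence $(s_t)$ such that
$\sqrt t\,s_t$ has a limit in $(0,\infty)$. It also takes a parameter
$\theta=(\beta,\lambda,\eta,p)$, which we call \emph{admissible} if
\begin{equation}\label{eq:adm}
|\beta|<1,\quad \eta>1,\quad p>0,\quad (1+\eta)(\beta+p)\le1+\beta,\quad
\chi:=2\lambda-(1+\beta)\lambda^2>0 .
\end{equation}
In the algorithm, $e_t,u_t,\xi_t,\Phi_t,D_t$ are functions of $\omega\in I$, and $\pi_t(f)$
stands for $\int f\,d\pi_t$.

\begin{algorithm}[h]
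\caption{Doubling strategy for the Capital process}\label{alg}
\begin{algorithmic}
\State \textbf{Initialize:} $\Phi_0=D_0=0$.
\For{$t\ge1$}
\State Let $\pi_t$ be the probability measure proportional to $e^{\Phi_{t-1}+D_{t-1}}\,\nu$.
\State Set $z_t=\pi_t(e_t)$, $r_t=\pi_t(e_{2t})$ and $w_t=(r_t+\eta z_t^2)/(1+\eta|z_t|^2)$.
\State Set $u_t=(e_t+\eta z_t)-\tfrac12w_t\,\overline{(e_t+\eta z_t)}$.
\State Bet $\gamma_t=2p\lambda s_t\,\pi_t(u_t)$, or $\gamma_t=0$ if this has modulus above $1/2$.
\State Observe $X_t$. Set $\xi_t=2\lambda s_t\ip{u_t}{X_t-s_te_t}$ and
       $\Phi_t=\Phi_{t-1}+\xi_t+\tfrac\beta2\xi_t^2$.
\State Set $D_t=-\chi\sum_{t/2<j\le t}s_j^2\ip{r_j}{e_{2j}}$.
\EndFor
\end{algorithmic}
\end{algorithm}

This is an exponential weights scheme \cite{CBL} with three modifications. First, $r_t$
measures how much the candidate directions $e_t(\omega)$ cluster around one axis. Noise along
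this axis would cost a uniform mixture an amount of order $s_t^2|r_t|$. Replacing $e_t$ by
$u_t$ shrinks the directions along the axis and reduces the cost to order $s_t^2|r_t|^2$.
Second, an axis at time $t$ is a direction at time $2t$, since $e_t^2=e_{2t}$. The term $D_t$
defers the remaining cost to time $2t$, where it is set against a gain proportional to
$|z_{2t}|^2$. Third, on a quarter of the circle the odd times bring the same gain as the even
times. This extra factor of two is what makes our bounds sharp up to $m=2$.

\subsection{Limiting cases and lower bounds}\label{sec:lower}

The first two results apply to all sequential tests.

\begin{proposition}\label{prop:nopower}
If \eqref{eq:C} fails, then for every test $\tau$ of level $\alpha<1$ there is a law in $\Hs$,
with independent observations, under which $\PP(\tau=\infty)>0$.
\end{proposition}

\begin{proposition}\label{prop:lowtail}
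Let $1\le m<\infty$. For every test $\tau$ of level $\alpha<1$ and every $\varepsilon>0$,
there is a law in $\Hs$, with independent observations, such that for all large $n$,
\[
\PP(\tau>n)\ge n^{-\min\{(m-1)^2,\ m^2/2\}-\varepsilon}.
\]
\end{proposition}

The uniform mixtures stop working well before the limit set by
Proposition~\ref{prop:nopower}.

\begin{proposition}\label{prop:mix}
Let $m<\sqrt2$, and let the stakes in \eqref{eq:mix} be nonincreasing with $s_t=O(t^{-1/2})$.
There is a law in $\Hs$ under which $\sup_n\overline W^{\rm H}_n$ and
$\sup_n\overline W^{\rm C}_n$ are almost surely finite. In particular, the power of both tests
tends to $0$ as $\alpha\to0$.
\end{proposition}

\subsection{General power guarantees}\label{sec:upper}

Our guarantees rest on a deterministic inequality, which plays the role of a regret bound.

\begin{theorem}\label{thm:path}
Let $W$ be the Capital test martingale of Algorithm~\ref{alg}, with $\theta$ admissible, and
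set $R_n:=\sum_{t\le n}s_t^2(|z_t|^2+|r_t|^2)$. There are constants $c,C>0$ such that, for
every sequence $(X_t)$ in the unit disc and every $n\ge1$,
\[
\frac1p\log W_n\ \ge\ \log\int_Ie^{\Phi_n}\,d\nu+\chi\sum_{t\le n}s_t^2+c\,R_n-C .
\]
The constants depend only on $(s_t)$ and $\theta$. They can be chosen uniformly over any
compact set of admissible parameters.
\end{theorem}

To see where the threshold comes from, take $s_t=m_t$, $\beta=0$, $\lambda=1$ and $\nu$
uniform. At the true frequency, $\Phi_n(\omega)$ is a centered martingale whatever the noise.
Restricting the integral to a neighborhood of $\omega$ costs about $\log n$, while the second
term contributes $A_n\sim m^2\log n$. Taking the fluctuations of $\Phi_n(\omega)$ into account
gives the exact converse of Proposition~\ref{prop:nopower}.

\begin{theorem}\label{thm:power}
If \eqref{eq:C} holds, there is a Capital test martingale such that $\sup_nW_n=\infty$ almost
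surely under every law in $\Hs$. Hence, for any $\alpha\in(0,1)$, a test of level $\alpha$ and
power one against $\Hs$ exists if and only if \eqref{eq:C} holds.
\end{theorem}

Above the threshold, one strategy serves for all amplitudes. Define
\[
\kappa(m):=\begin{cases}(m-1)^2,&1<m\le2,\\ m^2/2-1,&2\le m\le\infty.\end{cases}
\]
This has the same form as the classical error exponent for orthogonal signals in Gaussian noise
\cite[Chapter~8]{Gallager}.

\begin{theorem}\label{thm:tail}
There is a Capital test martingale, depending neither on $(m_t)$ nor on $\alpha$, whose
rejection time \eqref{eq:tau} satisfies
\[
\limsup_{n\to\infty}\ \frac{1}{\log n}\,\log\sup_{\PP\in\Hs}\PP(\tau_\alpha>n)\ \le\ -\kappa(m)
\]
for every $\alpha\in(0,1)$ and every sequence $(m_t)$ with $m>1$.
\end{theorem}

\subsection{Explicit power bounds}\label{sec:explicit}

Say that the spiral is \emph{detectable} if some test of level $\alpha$ has power one against
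$\Hs$. By Theorem~\ref{thm:power}, this does not depend on $\alpha$.

\begin{corollary}\label{cor}
The following assertions hold.
\begin{enumerate}
\item If $m_t=b\,t^{-a}$ for large $t$, the spiral is detectable if and only if $a<1/2$, or
$a=1/2$ and $b\ge1$.
\item Suppose that $m=1$ and $\log n-A_n=\sqrt{2A_n}\,\varphi(2A_n)+O(A_n^{1/3})$, with
$\varphi$ positive, continuous and nondecreasing. The spiral is detectable if and only if
\[
\int^\infty\varphi(v)\,e^{-\varphi(v)^2/2}\,\frac{dv}v=\infty .
\]
For example, if $A_n=\log n-b\sqrt{\log n\,\log\log\log n}+O(1)$ with $b>0$, it is detectable
if and only if $b\le2$.
\item If $m>2$, the test of Theorem~\ref{thm:tail} has
$\sup_{\PP\in\Hs}\E[\tau_\alpha]<\infty$. If $m<2$, every test of level $\alpha<1$ has
$\E[\tau]=\infty$ under some law in $\Hs$.
\item If $1<m\le2$, no test of level $\alpha<1$ improves the exponent $(m-1)^2$ of
Theorem~\ref{thm:tail}.
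\end{enumerate}
\end{corollary}

Thus power one and a finite expected rejection time have different boundaries, in ratio two.
Both lie below the amplitude $\sqrt{\log(t)/t}$ that the first-order guarantees of \cite{DW}
would need even if the frequency were known and the rotation undone.

\section{Extensions}\label{sec:ext}

\subsection{Extension to a set of frequencies}

Prior information on the frequency lowers the threshold according to Hausdorff dimension.

\begin{theorem}\label{thm:dim}
Let $F\subset\T$ be a nonempty Borel set and let $\alpha\in(0,1)$. A test of level $\alpha$
and power one against $\bigcup_{\omega\in F}\Hs(\omega)$ exists if $m^2>\dim_{\rm H}F$, and
does not exist if $m^2<\dim_{\rm H}F$.
\end{theorem}

The prior in the proof is built from covers of $F$, as in Lutz's description of Hausdorff
dimension by betting \cite{Lutz}. The integer periods used in the experiment of \cite{DW} form
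a set of dimension zero. The positive threshold is therefore due to real-valued periods.

\subsection{Extension to an unknown phase}

\begin{proposition}\label{prop:phase}
The test martingale of Theorem~\ref{thm:tail} can be chosen so that, for every $\phi\in\T$,
the same bound holds under the alternative
$\E_{t-1}[X_t]=m_t\,e^{i\phi}e_t(\omega)$, $\omega\in\T$.
\end{proposition}

\section{Conclusion}

Against a spiral of unknown frequency and arbitrary bounded noise, power one is possible
exactly under \eqref{eq:C}, and the expected rejection time has its own threshold at $m=2$.
Capital test martingales reach both limits, whereas uniform mixtures miss the first by a factor
of at least $\sqrt2$.

We do not settle whether the expected rejection time can be finite at $m=2$. For $m>2$ we only
place the optimal tail exponent between $m^2/2-1$ and $\min\{(m-1)^2,m^2/2\}$. The results are
asymptotic in $n$ and worst-case over the noise, and we have not studied the numerical
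behavior of Algorithm~\ref{alg} at moderate horizons.

\appendix

\section{Proofs of Section~\ref{sec:main}}

The letter $C$ denotes a finite deterministic constant that may change from line to line. In
almost sure statements, the constants in $O(\cdot)$ may be random. We write $\ell=\log n$.

\subsection{Preliminary results}

We use two elementary facts. First, a martingale whose increments are bounded by $Ct^{-1/2}$
is almost surely $o(\log n)$, by $L^2$ convergence and Kronecker's lemma. Second, let $(b_t)$
be nonincreasing with $0\le b_t\le K/t$, let $\delta\in(0,\pi]$ and let
$k=\lceil1/\delta\rceil$. Summation by parts gives
\begin{equation}\label{eq:abel}
\Big|\sum_{k<t\le n}b_t\cos(t\delta)\Big|\le\frac{b_{k+1}}{\sin(\delta/2)}\le\pi K .
\end{equation}

\begin{lemma}\label{lem:BM}
Let $\psi(v)=(1+v)^{2/5}-1$.
\begin{enumerate}
\item For every $x\in\mathbb R$, the event
$\{B(2A_n)+A_n\ge\log n+x\,\psi(2A_n)\text{ infinitely often}\}$ has probability $1$ if
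\eqref{eq:C} holds, and probability $0$ otherwise.
\item Almost surely, there is $K<\infty$ such that, for all $0\le v'\le v$,
\[
|B(v)-B(v')|\le K\sqrt{(1+v-v')\log(2+v)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $(A_n)$ is bounded, all the events in the first assertion have probability $0$. Otherwise
they belong to the tail $\sigma$-field of $B$, which is trivial. Since
$\psi'\in L^2(\mathbb R_+)$, the laws of $B$ and $B-x\psi$ are equivalent by the
Cameron--Martin theorem. So the probability does not depend on $x$. The second assertion
follows from Gaussian tail bounds and the Borel--Cantelli lemma, applied to the increments
between pairs of integers and to the oscillations on unit intervals.
\end{proof}

\begin{lemma}\label{lem:embed}
Let $m<\infty$. Let $N$ be a martingale with $N_0=0$ and $|N_t-N_{t-1}|\le Ct^{-1/2}$, and set
$U_n=\sum_{t\le n}(N_t-N_{t-1})^2$. A copy of $N$ can be constructed together with a Brownian
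motion $B$ so that, almost surely,
\[
N_n-B(2A_n)=O\Big(\sqrt{(1+|U_n-2A_n|)\log\ell}\Big).
\]
\end{lemma}

\begin{proof}
The Skorokhod representation for martingales \cite[Theorem~A.1]{HH} gives a copy of the form
$N_n=B(T_n)$, with $(T_n)$ nondecreasing and $T_0=0$, and a filtration to which $N$ and $T$
are adapted. In this filtration, $T_t-T_{t-1}$ has the same conditional mean as
$(N_t-N_{t-1})^2$, and its conditional second moment is at most a constant times the
conditional fourth moment of $N_t-N_{t-1}$. Hence $T_n-U_n$ is a martingale bounded in $L^2$,
so it is almost surely bounded. Since $U_n$ and $A_n$ are $O(\ell)$, the claim follows from
Lemma~\ref{lem:BM}(2).
\end{proof}

The next lemma explains the choice of $u_t$ in Algorithm~\ref{alg}.

\begin{lemma}\label{lem:white}
Let $\pi$ be a probability measure, $e$ a function of modulus one, and $\eta>0$. Set
\[
z=\pi(e),\quad r=\pi(e^2),\quad w=\frac{r+\eta z^2}{1+\eta|z|^2},\quad
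u=(e+\eta z)-\frac w2\,\overline{(e+\eta z)},\quad S=\pi(\ip ue).
\]
Then $|w|\le1$ and $S\ge1+\frac\eta2|z|^2-\frac12|r|^2$. Moreover, for every $|x|\le1$,
\[
\Var_\pi(\ip ux)+\frac{\pi(\ip ux)^2}{1+\eta}\le\frac S2 .
\]
\end{lemma}

\begin{proof}
Let $k=\sqrt{1+\eta}-1$, $f=e+kz$ and $g=f-\frac w2\bar f$. Then
$\sigma:=\pi(|f|^2)=1+\eta|z|^2$ and $\pi(f^2)=r+\eta z^2=\sigma w$, so $|w|\le1$. Since
$f+k\pi(f)=e+\eta z$, we have $u=g+k\pi(g)$. Therefore
\[
S=\pi(\ip ge)+k\ip{\pi(g)}z=\pi(\ip gf)=\sigma\big(1-\tfrac12|w|^2\big).
\]
By the Cauchy--Schwarz inequality,
$\sigma^2|w|^2\le(|r|+\eta|z|^2)^2\le\sigma\,(|r|^2+\eta|z|^2)$. This gives the lower bound
on $S$.

Expanding the squares gives $\pi(|g|^2)=\sigma(1-\frac34|w|^2)$ and
$\pi(g^2)=\frac14\sigma w|w|^2$. As
$2\ip gx^2=|g|^2|x|^2+\operatorname{Re}(g^2\bar x^2)$, we obtain
\[
2\pi(\ip gx^2)\le\sigma\big(1-\tfrac34|w|^2+\tfrac14|w|^3\big)\le S .
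\]
Finally, $\ip ux$ has the same variance as $\ip gx$, and its mean is $\sqrt{1+\eta}$ times
that of $\ip gx$. So the left-hand side of the last claim equals $\pi(\ip gx^2)$.
\end{proof}

Since $|w_t|\le1$ and $|w_t|\le|r_t|+\eta|z_t|$, the functions $u_t$ satisfy
\begin{equation}\label{eq:u}
|u_t|\le\tfrac32(1+\eta),\qquad |u_t-e_t|\le C(|z_t|+|r_t|),\qquad
|u_t(\omega)-u_t(\omega')|\le\tfrac32\,t\,|\omega-\omega'| .
\end{equation}

\subsection{Proofs of Section~\ref{sec:lower}}

Throughout this subsection $m<\infty$, so $m_t\le Ct^{-1/2}$. Let $P\in\Hn$ be the law of
independent uniform points of the unit circle. Define the Poisson kernels and their products,
\[
q_t(\omega)=\frac{1-m_t^2}{|X_t-m_te_t(\omega)|^2}
=1+2\sum_{j\ge1}m_t^j\ip{e_{jt}(\omega)}{X_t^j},\qquad
L_n(\omega)=\prod_{t\le n}q_t(\omega).
\]
Let $Q_\omega$ be the product law whose first $n$ coordinates have density $L_n(\omega)$ with
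respect to $P$. Under $Q_\omega$ we have $\E[X_t^j]=m_t^je_{jt}(\omega)$, so
$Q_\omega\in\Hs(\omega)$. Expanding the logarithm gives
\begin{equation}\label{eq:logL}
\log L_n(\omega)=2\sum_{t\le n}m_t\ip{e_t(\omega)}{X_t}-A_n
+\sum_{t\le n}m_t^2\ip{e_{2t}(\omega)}{X_t^2}+O(1).
\end{equation}
The last sum converges $Q_\omega$-almost surely, because its terms are independent with means
and variances $O(t^{-2})$. Define
\begin{equation}\label{eq:N}
N_n=2\sum_{t\le n}m_t\ip{e_t(\omega)}{X_t-m_te_t(\omega)},\qquad
U_n=\sum_{t\le n}(N_t-N_{t-1})^2 .
\end{equation}
On the circle, $2\ip{e_t}{X_t}^2=1+\ip{e_{2t}}{X_t^2}$. Hence, $Q_\omega$-almost surely,
\begin{equation}\label{eq:LN}
\log L_n(\omega)=N_n+A_n+O(1),\qquad U_n=2A_n+O(1).
\end{equation}

\begin{lemma}\label{lem:second}
Let $\nu$ be an atomless probability measure on $\T$, and let $(\Lambda_n)$ be positive and
nondecreasing. Suppose that
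\[
\sup_n\frac{L_n(0)}{\Lambda_n}<\infty\quad Q_0\text{-a.s.},\qquad
\iint\Lambda_{\lceil1/|\omega-\omega'|\rceil}\,\nu(d\omega)\,\nu(d\omega')<\infty .
\]
Then every test of level $\alpha<1$ satisfies $\int Q_\omega(\tau=\infty)\,\nu(d\omega)>0$.
\end{lemma}

\begin{proof}
The law of $(L_n(\omega))_n$ under $Q_\omega$ does not depend on $\omega$. So there is $K$
such that the event $G_n(\omega)=\{L_j(\omega)\le K\Lambda_j\text{ for all }j\le n\}$ has
$Q_\omega$-probability at least $1/2$, for all $n$ and $\omega$. Then
$Y_n=\int L_n(\omega)\mathbf 1_{G_n(\omega)}\,\nu(d\omega)$ satisfies $\E_P[Y_n]\ge1/2$.

Let $\delta=|\omega-\omega'|>0$ and $k=\lceil1/\delta\rceil$. The Fourier series of $q_t$
gives
\[
\E_P[q_t(\omega)q_t(\omega')]=1+2\sum_{j\ge1}m_t^{2j}\cos(jt\delta)
\le\exp\big(2m_t^2\cos(t\delta)+Ct^{-2}\big).
\]
On $G_n(\omega)$ we have $L_{k\wedge n}(\omega)\le K\Lambda_k$. By independence and
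\eqref{eq:abel},
\[
\E_P\big[L_n(\omega)L_n(\omega')\mathbf 1_{G_n(\omega)}\big]
\le K\Lambda_k\prod_{k<t\le n}\E_P[q_t(\omega)q_t(\omega')]\le C\Lambda_k .
\]
Hence $\sup_n\E_P[Y_n^2]<\infty$. By the Paley--Zygmund inequality, $P(Y_n\ge1/4)$ is bounded
away from $0$.

The $P$-martingale $\bar L_n=\int L_n\,d\nu\ge Y_n$ therefore has a limit $\bar L_\infty$ that
is positive with positive probability. Each $q_t$ is bounded above and below uniformly in
$\omega$, so $\{\liminf\bar L_n>0\}$ is a tail event. Thus $\bar L_\infty>0$ almost surely.
Since $P(\tau=\infty)\ge1-\alpha$, Fatou's lemma gives
\[
\int Q_\omega(\tau=\infty)\,\nu(d\omega)=\lim_n\E_P[\bar L_n\mathbf 1_{\tau>n}]
\ge\E_P[\bar L_\infty\mathbf 1_{\tau=\infty}]>0 .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:nopower}]
Since \eqref{eq:C} fails, $m\le1$. Almost surely, $B(2A_n)+A_n\le\ell-\ell^{1/3}$ for all
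large $n$. For indices with $A_n\ge\ell/2$, this follows from Lemma~\ref{lem:BM}(1) with
$x=-1$. For the others, it follows from $B(2A_n)=o(\ell)$. By Lemma~\ref{lem:embed} and
\eqref{eq:LN}, we get $\log L_n(0)\le\ell-\ell^{1/3}/2$ for all large $n$, $Q_0$-almost
surely. Apply Lemma~\ref{lem:second} with $\nu$ uniform and $\Lambda_n=n/\log^2(n+8)$. It
gives $Q_\omega(\tau=\infty)>0$ for some $\omega$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:lowtail}]
Let $Q$ and $Q'$ be two laws, and let $\rho_n$ be the density of $Q$ with respect to $Q'$ on
the first $n$ observations. Suppose that $Q'(\tau=\infty)>0$ and that
$\log\rho_n/\log n\to-k$ almost surely under $Q'$. Then, for every $\varepsilon'>0$ and all
large $n$,
\[
Q(\tau>n)\ge n^{-k-\varepsilon'}\,Q'\big(\tau=\infty,\ \rho_n\ge n^{-k-\varepsilon'}\big)
\ge n^{-k-2\varepsilon'} .
\]
We apply this twice.

First take $\vartheta\in(0,1/m)$, and define $Q'_\omega$ and $L'_n$ as above from the
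amplitudes $\vartheta m_t$. These amplitudes violate \eqref{eq:C}, so the previous proof gives
$\omega$ with $Q'_\omega(\tau=\infty)>0$. Under $Q'_\omega$, the last sum in \eqref{eq:logL}
converges and $\sum_{t\le n}m_t\ip{e_t(\omega)}{X_t}=\vartheta A_n+o(\ell)$. Hence
\[
\log\frac{L_n(\omega)}{L_n'(\omega)}=(2\vartheta-1-\vartheta^2)A_n+o(\ell).
\]
So $Q=Q_\omega$ gives $k=(1-\vartheta)^2m^2$, which tends to $(m-1)^2$ as
$\vartheta\uparrow1/m$.

Second, let $Q'\in\Hn$ be the law of independent fair signs, and let $Q\in\Hs(0)$ be the law
of independent signs with means $m_t$. Then $\rho_n=\prod_{t\le n}(1+m_tX_t)$ and $k=m^2/2$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:mix}]
Let the $X_t$ be independent signs with means $m_t$. Let $f_t(\omega)$ be the $t$-th factor of
either product in \eqref{eq:mix}, and fix $h\in(m^2/2,1)$. Almost surely,
\[
\sum_{t\le n}\log f_t(0)=\sum_{t\le n}\big(s_tm_t-s_t^2/2\big)+o(\ell)\le A_n/2+o(\ell).
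\]
So $\prod_{t\le n}f_t(0)\le Kn^h$ for all $n$, with $K$ random and finite.

Fix $\omega\ne0$ and $k=k(\omega)=\lceil1/|\omega|\rceil$. Set $g_t=f_t(\omega)/f_t(0)$ for
$t\le k$, and $g_t=f_t(\omega)$ for $t>k$. For $t\le k$, write $y=1-\cos(t\omega)$. Then $g_t$
equals $e^{-ys_tX_t}$ in the Hoeffding case and $1-ys_tX_t/(1+s_tX_t)$ in the Capital case. In
both cases $\E[g_t]\le1+Cy/t\le1+Ct|\omega|^2$. For $t>k$ we have
$\E[g_t]\le\exp(s_tm_t\cos(t\omega))$, using Hoeffding's lemma in the first case. With
\eqref{eq:abel}, this gives $\prod_{t\le n}\E[g_t]\le C$, uniformly in $n$ and $\omega$.

Let $M_n(\omega)=\prod_{t\le n}g_t/\E[g_t]$, a martingale of mean one. The mixture is at most
$CK\int k(\omega)^hM_n(\omega)\,d\omega$. Since $h<1$, this integral is a nonnegative
martingale with finite mean, so it is almost surely bounded.
\end{proof}

\subsection{Proofs of Section~\ref{sec:upper}}

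\begin{proof}[\bf Proof of Theorem~\ref{thm:path}]
In this proof all $O(\cdot)$ terms are deterministic. They are uniform in $\omega$, in $\nu$,
in the observations, and in $\theta$ over a compact set of admissible parameters. Let
$Z_t=\int e^{\Phi_t+D_t}\,d\nu$, so that $Z_0=1$ and
\[
Z_t/Z_{t-1}=\pi_t(e^{\Delta_t}),\qquad \Delta_t=\xi_t+\tfrac\beta2\xi_t^2+D_t-D_{t-1}.
\]
From the definition of $D_t$,
\begin{equation}\label{eq:D}
D_t-D_{t-1}=-\chi s_t^2\ip{r_t}{e_{2t}}
+\mathbf 1_{t\text{ even}}\;\chi s_{t/2}^2\ip{r_{t/2}}{e_t}.
\end{equation}
In particular $D_t-D_{t-1}=O(1/t)$ and $\Delta_t=O(t^{-1/2})$. We also have $D_t=O(1)$.

\emph{Step 1: one round.} Let $y_t=\ip{u_t}{X_t}$ and $S_t=\pi_t(\ip{u_t}{e_t})$. We have
$\log\pi_t(e^{\Delta_t})=\pi_t(\Delta_t)+\frac12\Var_{\pi_t}(\Delta_t)+O(t^{-3/2})$, that is,
\begin{align*}
\log\frac{Z_t}{Z_{t-1}}={}&2\lambda s_t\pi_t(y_t)-2\lambda s_t^2S_t
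+2\lambda^2s_t^2\big[(1+\beta)\Var_{\pi_t}(y_t)+\beta\,\pi_t(y_t)^2\big]\\
&+\pi_t(D_t-D_{t-1})+O(t^{-3/2}).
\end{align*}
The bet can be reset to $0$ only before some fixed time. Hence
\[
\frac1p\log\frac{W_t}{W_{t-1}}
=2\lambda s_t\pi_t(y_t)-2p\lambda^2s_t^2\,\pi_t(y_t)^2+O(t^{-3/2}).
\]
By \eqref{eq:adm} and Lemma~\ref{lem:white},
\[
(1+\beta)\Var_{\pi_t}(y_t)+(\beta+p)\,\pi_t(y_t)^2\le(1+\beta)S_t/2 .
\]
Subtracting the two expansions therefore gives
\[
\frac1p\log\frac{W_t}{W_{t-1}}-\log\frac{Z_t}{Z_{t-1}}
\ge\chi s_t^2S_t-\pi_t(D_t-D_{t-1})-Ct^{-3/2}.
\]
We insert \eqref{eq:D} and the lower bound on $S_t$ from Lemma~\ref{lem:white}, and sum over
$t$:
\begin{equation}\label{eq:sum}
\frac1p\log W_n-\log Z_n\ge
\chi\sum_{t\le n}s_t^2\Big(1+\frac\eta2|z_t|^2+\frac12|r_t|^2\Big)
-\chi\sum_{j\le n/2}s_j^2\,|r_j|\,|z_{2j}|-C .
\end{equation}

\emph{Step 2: even and odd times.} We claim that
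\begin{equation}\label{eq:parity}
\Big|\sum_{t\le n}(-1)^ts_t^2|z_t|^2\Big|\le C .
\end{equation}
For $\omega,\omega'\in I$ let $\zeta=-e^{i(\omega-\omega')}$. Since $I$ has length $\pi/2$, we
have $|1-\zeta|\ge\sqrt2$. For a probability measure $\varpi$ on $I$, set
\[
H_t(\varpi)=\iint\frac{\zeta^t}{1-\zeta}\,\varpi(d\omega)\,\varpi(d\omega'),
\qquad\text{so that }|H_t(\varpi)|\le1 .
\]
The density of $\pi_{t+1}$ with respect to $\pi_t$ is
$e^{\Delta_t}/\pi_t(e^{\Delta_t})=1+O(t^{-1/2})$. Therefore
\[
(-1)^t|z_t|^2=\iint\zeta^t\,d\pi_t\,d\pi_t=H_t(\pi_t)-H_{t+1}(\pi_t)
=H_t(\pi_t)-H_{t+1}(\pi_{t+1})+O(t^{-1/2}).
\]
Multiply by $s_t^2$ and sum by parts. As $(s_t^2)$ is nonincreasing and
$\sum s_t^2t^{-1/2}<\infty$, we obtain \eqref{eq:parity}.

\emph{Step 3: the deferred cost.} Let $\rho=\eta^{1/3}>1$. Since $\sqrt t\,s_t$ has a finite
positive limit, $s_j^2\le2\rho\,s_{2j}^2$ for large $j$. With \eqref{eq:parity}, this gives
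\[
\sum_{j\le n/2}s_j^2|z_{2j}|^2\le\rho\sum_{t\le n}s_t^2|z_t|^2+C .
\]
Using $|r||z|\le|r|^2/(2\rho)+\rho|z|^2/2$, we get
\[
\sum_{j\le n/2}s_j^2|r_j||z_{2j}|
\le\sum_{t\le n}s_t^2\Big(\frac1{2\rho}|r_t|^2+\frac{\rho^2}2|z_t|^2\Big)+C .
\]
Insert this in \eqref{eq:sum} and recall that $D_n=O(1)$. The theorem follows with
$c=\frac\chi2\min\{1-1/\rho,\ \eta-\rho^2\}$.
\end{proof}

We next restrict the integral in Theorem~\ref{thm:path} to a short arc. From now on, $c$ is
the constant of that theorem.

\begin{lemma}\label{lem:local}
In the setting of Theorem~\ref{thm:path}, suppose that $|\E_{t-1}[X_t]|\le Kt^{-1/2}$ for all
$t$, with $K$ deterministic. Let $n\ge3$ and $\omega\in J\subset I$, where $J$ is a fixed arc
of length $|J|\le1/(n\ell)$ with $\nu(J)>0$. With probability at least $1-e^{-\ell^2/C}$,
\[
\frac1p\log W_n\ge\Phi_n(\omega)+\chi\sum_{t\le n}s_t^2+cR_n+\log\nu(J)-C .
\]
The constant $C$ depends only on $K$, $(s_t)$ and $\theta$, uniformly over compact sets of
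admissible parameters. If $\nu$ is uniform on $I$, then for every $\omega\in I$ one can choose
$J$ with $\log\nu(J)\ge-\ell-\log\ell-1$.
\end{lemma}

\begin{proof}
Let $\nu_J$ be $\nu$ conditioned on $J$. By Jensen's inequality,
$\log\int e^{\Phi_n}d\nu\ge\log\nu(J)+\nu_J(\Phi_n)$. Let
$h_t=2\lambda s_t(\nu_J(u_t)-u_t(\omega))$. This vector is predictable, and
$|h_t|\le C\sqrt t\,|J|$ by \eqref{eq:u}. The functions $s_t^2\ip{u_t}{e_t}$ and $\xi_t^2$
vary by at most $Cs_t^2\,t|J|\le C|J|$ on $J$. Also $|\ip{h_t}{\E_{t-1}[X_t]}|\le C|J|$. Hence
\[
\nu_J(\Phi_n)-\Phi_n(\omega)\ge\sum_{t\le n}\ip{h_t}{X_t-\E_{t-1}[X_t]}-Cn|J| .
\]
We have $n|J|\le1$ and $\sum_{t\le n}t|J|^2\le\ell^{-2}$. By the Azuma--Hoeffding inequality,
the sum is at least $-1$ with probability at least $1-e^{-\ell^2/C}$. For the last claim, take
$|J|=1/(n\ell)$.
\end{proof}

We fix four closed arcs of length $\pi/2$ that cover $\T$.

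\begin{proof}[\bf Proof of Theorem~\ref{thm:tail}]
Let $W$ be a countable mixture, with fixed positive weights, of the following Capital test
martingales. The first is $\overline W^{\rm C}$ with stakes $s_t=1/(2\sqrt t)$. The others are
indexed by one of the four arcs, a rational $\mu>0$ and a rational $\beta\in(0,1)$. They are
given by Algorithm~\ref{alg} with the uniform prior and
\[
s_t=\frac\mu{\sqrt t},\qquad\lambda=\frac1{1+\beta},\qquad\eta=\beta^{-1/2},\qquad
p=\frac{1-\sqrt\beta}{1+\eta}.
\]
These parameters are admissible, with $\chi=1/(1+\beta)$. On $\{\tau_\alpha>n\}$, each
component is bounded at time $n$ by a constant that depends only on $\alpha$ and its weight.
The estimates below are uniform over $\Hs$, and $\omega$ denotes the true frequency.

Suppose that $1<m<\infty$, and consider a component whose arc contains $\omega$. By
\eqref{eq:u},
\begin{equation}\label{eq:drift}
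|\E_{t-1}[\xi_t(\omega)]|\le3(1+\eta)\,s_t\,|m_t-s_t| .
\end{equation}
For bounded $x$ we have $e^{-x-x^2/2}=1-x+O(|x|^3)$. Taking $x=\beta\xi_t(\omega)$ and
conditioning successively,
\[
\E\big[e^{-\beta\Phi_n(\omega)}\big]
\le C\exp\Big(3(1+\eta)\sum_{t\le n}s_t|m_t-s_t|\Big)=n^{3(1+\eta)\mu|m-\mu|+o(1)} .
\]
By Lemma~\ref{lem:local}, outside an event of probability at most $e^{-\ell^2/C}$, the event
$\{\tau_\alpha>n\}$ implies
\[
\Phi_n(\omega)\le-\Big(\frac{\mu^2}{1+\beta}-1\Big)\ell+\log\ell+C .
\]
By Markov's inequality, the upper limit in the theorem is at most
\[
-\beta\Big(\frac{\mu^2}{1+\beta}-1\Big)+3(1+\eta)\,\mu\,|m-\mu| .
\]
Let $\mu\to m$, and then $\beta\to\min\{m-1,1\}$. The limit is $-\kappa(m)$.

Suppose now that $m=\infty$, and consider the first component. Let $V_n(\cdot)$ be the product
integrated in $\overline W^{\rm C}_n$. The function $\log V_n$ is $n^2$-Lipschitz, so
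$\overline W^{\rm C}_n\ge V_n(\omega)/(Cn^2)$. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$,
\[
\PP(\tau_\alpha>n)\le Cn^2\,\E[1/V_n(\omega)]
\le Cn^2\exp\Big(\sum_{t\le n}(2s_t^2-s_tm_t)\Big).
\]
This decays faster than any power of $n$, because $\sqrt t\,m_t\to\infty$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:power}]
The necessity of \eqref{eq:C} is Proposition~\ref{prop:nopower}. Suppose that \eqref{eq:C}
holds, so that $m\ge1$. If $m>1$, Theorem~\ref{thm:tail} gives $\tau_\alpha<\infty$ almost
surely for every $\alpha$, which is the claim. We therefore assume that $m=1$.

Run Algorithm~\ref{alg} on each of the four arcs with the uniform prior, $s_t=m_t$ and
\[
\theta=(\beta,1,2,1/6),\qquad\beta=\pm1/j,\quad j\ge4 .
\]
These parameters lie in the compact admissible set $\{(\beta,1,2,1/6):|\beta|\le1/4\}$, and
$\chi=1-\beta$. Let $W$ be the mixture of these martingales with weights proportional to
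$j^{-2}$. Fix a law in $\Hs(\omega)$ and an arc containing $\omega$. Define $N$ and $U$ by
\eqref{eq:N}. The process $N$ is a martingale, but $U_n$ need no longer be close to $2A_n$.

\emph{Step 1: comparing $\Phi_n(\omega)$ with $N_n$.} Fix a component with $\beta=\pm1/j$, and
let
\[
d_t=\xi_t(\omega)-(N_t-N_{t-1})=2m_t\ip{u_t(\omega)-e_t(\omega)}{X_t-m_te_t(\omega)} .
\]
These are martingale differences. By \eqref{eq:u}, they have the predictable bound
$|d_t|\le Cm_t(|z_t|+|r_t|)$. By Hoeffding's lemma, there is $\epsilon>0$, independent of $j$,
such that $\exp(-\epsilon(\sum_{t\le n}d_t+\frac c2R_n))$ is a supermartingale. By Ville's
inequality, with probability at least $1-e^{-\epsilon j}$,
\begin{equation}\label{eq:d}
\sum_{t\le n}d_t+\frac c2R_n\ge-j\qquad\text{for all }n .
\end{equation}
By the Borel--Cantelli lemma, \eqref{eq:d} holds almost surely for all large $j$ and both
signs of $\beta$. Next, $|\xi_t(\omega)^2-(N_t-N_{t-1})^2|\le Cm_t|d_t|$. The Cauchy--Schwarz
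inequality gives
\[
\frac{|\beta|}2\Big|\sum_{t\le n}\xi_t(\omega)^2-U_n\Big|
\le\frac Cj\sqrt{A_nR_n}\le\frac c2R_n+\frac{CA_n}{j^2}.
\]
Together with \eqref{eq:d}, this yields
\begin{equation}\label{eq:PhiN}
\Phi_n(\omega)+\chi A_n+cR_n\ge N_n+A_n+\frac\beta2(U_n-2A_n)-j-\frac{CA_n}{j^2}.
\end{equation}

\emph{Step 2: choosing the component.} At time $n$ we use the two components with
$j=j_n:=\lceil\ell^{1/3}\rceil$. By the Borel--Cantelli lemma, almost surely the bound of
Lemma~\ref{lem:local} holds for both of them for all large $n$. We keep the one for which
$\beta(U_n-2A_n)\ge0$. Its weight in the mixture costs $O(\log\ell)$. By \eqref{eq:PhiN},
almost surely,
\[
6\log W_n\ge Y_n-O(\ell^{1/3}),\qquad Y_n:=N_n+A_n-\ell+\frac{|U_n-2A_n|}{2j_n}.
\]

\emph{Step 3: comparing with Brownian motion.} It remains to show that, almost surely,
$Y_n\ge\ell^{2/5}$ infinitely often. This event depends only on the path of $N$, so we may
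work with the copy given by Lemma~\ref{lem:embed}. For some finite random $K$ and all large
$n$,
\[
|N_n-B(2A_n)|\le K\sqrt{(1+|U_n-2A_n|)\log\ell}
\le\frac{1+|U_n-2A_n|}{2j_n}+\frac{K^2}2\,j_n\log\ell .
\]
Hence $Y_n\ge B(2A_n)+A_n-\ell-O(\ell^{1/3}\log\ell)$. By Lemma~\ref{lem:BM}(1) with $x=1$, we
have $B(2A_n)+A_n-\ell\ge\psi(2A_n)$ infinitely often. Since $\psi(2A_n)\sim(2\ell)^{2/5}$,
the proof is complete.
\end{proof}

\subsection{Proofs of Section~\ref{sec:explicit}}

\begin{proof}[\bf Proof of Corollary~\ref{cor}]
For the first two assertions we check \eqref{eq:C}, and only the case $m=1$ needs an argument.
The points $v_n=2A_n$ then tend to infinity with gaps at most $2$. By Lemma~\ref{lem:BM}(2),
$B$ varies by $O(\sqrt{\log v_n})$ on $[v_n,v_{n+1}]$.

In Assertion~1 with $a=1/2$ and $b=1$, we have $A_n=\log n+O(1)$. So \eqref{eq:C} follows from
the law of the iterated logarithm.

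For Assertion~2 we use the Erd\H os--Feller--Kolmogorov--Petrowsky test \cite{Revesz}. It
states that the event $\{B(v)\ge\sqrt v\,\varphi(v)\text{ for arbitrarily large }v\}$ has
probability $1$ if the integral diverges, and $0$ otherwise. Since $\sqrt v\,\varphi(v)$ is
nondecreasing, passing from $v\in[v_n,v_{n+1}]$ to $v_n$ costs $O(\sqrt{\log v_n})$. This
error and the error $O(A_n^{1/3})$ are both $o(\psi(v_n))$, so they do not affect \eqref{eq:C}
by Lemma~\ref{lem:BM}(1). The example corresponds to
$\varphi(v)=b\sqrt{\frac12\log\log v}$ for large $v$, for which
$e^{-\varphi(v)^2/2}=(\log v)^{-b^2/4}$.

Assertions~3 and~4 follow from Theorem~\ref{thm:tail}, Propositions~\ref{prop:nopower}
and~\ref{prop:lowtail}, and the identity $\E[\tau]=\sum_{n\ge0}\PP(\tau>n)$. Indeed,
$\kappa(m)>1$ for $m>2$, while $(m-1)^2<1$ for $1\le m<2$.
\end{proof}

\section{Proofs of Section~\ref{sec:ext}}

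\begin{proof}[\bf Proof of Theorem~\ref{thm:dim}]
Suppose that $m^2<h<\dim_{\rm H}F$. By Frostman's lemma \cite[Chapter~8]{Mattila}, $F$ carries
a probability measure $\nu$ with $\iint|\omega-\omega'|^{-h}\,d\nu\,d\nu<\infty$. By
\eqref{eq:LN}, $\log L_n(0)=(m^2+o(1))\ell$ almost surely under $Q_0$.
Lemma~\ref{lem:second} with $\Lambda_n=n^h$ shows that no test has power one.

Suppose now that $\dim_{\rm H}F<h<m^2$. By Theorem~\ref{thm:power} we may assume that $m\le1$.
Let $I$ be one of the four arcs, with $F\cap I\neq\emptyset$. For each $k\ge1$, cover $F\cap I$
by countably many arcs $J\subset I$ of positive length with $\sum|J|^h\le2^{-k}$. Spread a
mass $|J|^h$ uniformly on each arc of each cover. The total mass is at most $1$, so the
normalized measure $\nu$ satisfies $\nu(J)\ge|J|^h$ for all these arcs. Run
Algorithm~\ref{alg} with this prior, $s_t=m_t$ and $\theta=(0,1,2,1/6)$.

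Each $\omega\in F\cap I$ lies in a sequence of such arcs $J$ with $|J|\to0$. For each of them,
let $n$ be the largest integer with $n\log n\le1/|J|$. Then $\log\nu(J)\ge-(h+o(1))\ell$.
Under $\Hs(\omega)$, the variable $\Phi_n(\omega)$ is centered with variance $O(\ell)$. By
Lemma~\ref{lem:local}, along this sequence of times,
\[
\PP\big(6\log W_n\ge(m^2-h)\ell/2\big)\to1 .
\]
Hence $\sup_nW_n=\infty$ almost surely. Averaging over the arcs $I$ that meet $F$ gives the
required test.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:phase}]
For each rational $\phi'$, add to the mixture of Theorem~\ref{thm:tail} the same components
run on the rotated observations $e^{-i\phi'}X_t$. Lemma~\ref{lem:local} still applies when
$m<\infty$. In \eqref{eq:drift}, the factor $|m_t-s_t|$ becomes
$|m_te^{i(\phi-\phi')}-s_t|$, and we let $\phi'\to\phi$ together with $\mu\to m$. If
$m=\infty$, the term $s_tm_t$ becomes $s_tm_t\cos(\phi-\phi')$, and any $\phi'$ with
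$\cos(\phi-\phi')>0$ suffices.
\end{proof}

\end{document}
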